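# Influence Maximization with Priority: A Short Proof for a Corrected Sampling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Influence Maximization with Priority (IMP) asks for $k$ seed nodes of maximum influence among those whose influence on a priority set $U$ is at least $T$. Pham et al. proposed the Integrated Greedy Sampling (IGS) algorithm for it under the Independent Cascade model. Their main result makes two claims, each with probability at least $1-\delta$: the priority constraint holds, and the approximation ratio is $1-(1-1/k)^t-\epsilon$, where $t$ is the number of greedy steps in the second phase. We show that both claims are false for the algorithm as printed. After changing two parameters and adding a budget safeguard, we prove both claims for all $0<T\le\min\{k,|U|\}$, with the original ratio, success probability and second-phase sample cap. The proof rests on one elementary inequality that compares two counts at all sample sizes at once. It uses no quoted concentration bound, no confidence intervals, no splitting of $\epsilon$ or $\delta$, and no union bound over rounds.

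**Keywords:** social networks; influence maximization with priority; reverse reachable sets; stopping rule; approximation algorithm

## 1. Introduction

A viral marketing campaign recruits a few users of a social network and relies on them to influence others. Influence Maximization (IM) [2] is the problem of choosing the best $k$ such users. Often the campaign must also reach a particular audience. To model this, Pham, Ha, Vu, Su and Hoang [1] introduced IMP and gave two algorithms for it. *Integrated Greedy* (IG) uses exact influence values. *Integrated Greedy Sampling* (IGS) uses random samples and decides from those same samples when to stop. The guarantee for IGS [1, Theorem 2] is their main theorem.

The usual analysis of such an algorithm shows that the influence of the output is not overestimated, shows that the optimum is not underestimated, and then accounts for the random number of samples. We replace these three steps by one. The greedy output always covers a certain fraction of the number of samples that an optimal set covers. A poor seed set is unlikely *ever* to do so once its own count is large, and IGS stops only when that count is large.

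The contributions are as follows.

- We prove the IGS guarantee for a corrected algorithm (Theorem 2). A single inequality (Lemma 3) gives both the priority claim and the approximation claim. The same budget safeguard also repairs IG (Theorem 1).
- We show that some correction is unavoidable at each of the three places where we make one (Section 5). We also show that the term $-\epsilon$ cannot be dropped. It appears in the abstract and the proof in [1], but is missing from the displayed theorem.

**Related work.** Kempe et al. [2] proved that influence is submodular, so that the greedy analysis of Nemhauser et al. [3] applies. Borgs et al. [4] introduced reverse reachable sets. Lemmas 1 and 2 below come from [3] and [4], with the targeted form of Lemma 2 from [1]. We reprove both. IMP has since been studied further by Wang et al. [5].

The shortest earlier analyses that we know combine a Chernoff bound with a union bound over seed sets. They go back to Tang et al. [6], and recent versions are given by Zhang [7, Theorem 3.7] and Seddighin [8, Lemma 4.1]. These statements assume a fixed number of samples. Chen [9] explained why such statements cannot simply be applied at a data-dependent stopping time, and proposed either resampling or a further union bound over sample sizes. OPIM-C [10], the algorithm closest to the second phase of IGS, computes lower and upper confidence bounds from two independent collections. Its proof takes a union bound over rounds and treats the last round by a separate probabilistic argument. The proof in [1] follows that plan with only one collection, and so applies a bound for a fixed set to a set chosen from the samples.

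Two other earlier ideas enter our proof. Stopping when a count is large underlies the estimator of Dagum et al. [11], and it was applied to the coverage of a seed set in BCT [12] and TipTop [13]. Lemma 3 uses Ville's method of nonnegative supermartingales [14], of which Howard et al. [15] give a modern account. We claim no novelty for either technique. The simplification comes from applying one such product directly to a candidate and an optimal set together, and from recognizing both exits of IGS as lower bounds on the same count.

**Organization.** Section 2 fixes the model. Section 3 treats the greedy step, and Section 4 proves the main theorem. Section 5 gives the counterexamples, which the proof does not use. Section 6 concludes.

## 2. Model and Problem Definition

### 2.1. Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and a probability $p(u,v)$ on each edge. We use the live-edge form of the Independent Cascade model [2]: a random subgraph $g$ keeps each edge independently with its probability. For $A,W\subseteq V$, let $\sigma_W(A)$ be the expected number of nodes of $W$ reachable from $A$ in $g$, and put $\sigma=\sigma_V$. Every node reaches itself, so $\sigma_W(A)\ge|A\cap W|$. As an average of coverage functions, $\sigma_W$ is monotone and submodular.

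### 2.2. Problem Definition

**Definition 1** (IMP [1])**.** *The input is $G$, an integer $1\le k\le n$, a set $U\subseteq V$ and a threshold $0<T\le\min\{k,|U|\}$. The task is to maximize $\sigma(S)$ subject to $|S|\le k$ and $\sigma_U(S)\ge T$.*

The condition $T>0$ is implicit in IGS, which divides by $T$. Let $S^*$ be an optimal solution, and write

$$\mathsf{OPT}=\sigma(S^*),\qquad \tau=\lceil T\rceil,\qquad \rho_t=1-(1-1/k)^t,\qquad \rho_0=0 .$$

## 3. Integrated Greedy Algorithm

A *greedy step* for a set function $f$ adds to the current set a new node of largest marginal gain. Both algorithms are built from two routines.

- $\mathrm{Reach}(f,h)$ starts from $S_1=\emptyset$ and takes greedy steps until $f(S_1)\ge h$. If $\tau$ steps do not suffice, it returns any $\tau$ nodes of $U$ instead.
- $\mathrm{Fill}(f,S_1)$ starts from $S_2=\emptyset$ and takes greedy steps on $S_2$ until $|S_1\cup S_2|=k$. It returns $S_2$ and $t=|S_2|$.

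The fallback in Reach is our budget safeguard. Otherwise these are the two greedy loops of [1]. In every run, $S=S_1\cup S_2$ satisfies

$$|S|=k,\qquad k-\tau\le k-|S_1|\le t\le k. \tag{1}$$

In particular, $t\ge1$ when $T\le k-1$. IG runs $\mathrm{Reach}(\sigma_U,T)$ followed by $\mathrm{Fill}(\sigma,S_1)$.

**Lemma 1** ([3])**.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $A_t$ result from $t$ greedy steps from $\emptyset$. Then $f(A_t)\ge\rho_t f(B)$ whenever $|B|\le k$.*

**Proof.** The marginal gains at $A_i$ of the nodes of $B$ sum to at least $f(B)-f(A_i)$. The next step therefore gains at least $1/k$ of this difference. Hence $f(B)-f(A_t)\le(1-1/k)^t f(B)$. □

**Theorem 1.** *With the safeguard, IG returns a feasible set $S$ with $\sigma(S)\ge\rho_t\,\mathsf{OPT}$.*

**Proof.** Either outcome of Reach has $\sigma_U(S_1)\ge T$. Apply (1), and Lemma 1 with $B=S^*$. □

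## 4. Sampling Algorithm and Its Guarantee

### 4.1. Estimators and a Comparison Inequality

**Definition 2.** *A random reverse reachable (RR) set for $W\subseteq V$ consists of the nodes that reach a source $w$ in $g$, where $w$ is uniform in $W$ and independent of $g$.*

**Lemma 2** ([4,1])**.** *If $R$ is a random RR set for $W$, then $\Pr[A\cap R\ne\emptyset]=\sigma_W(A)/|W|$ for every fixed $A\subseteq V$.*

**Proof.** The set $A$ meets $R$ exactly when $A$ reaches the source. Average over the source and $g$. □

For a list of $N$ RR sets for $W$, let $\mathrm{cov}(A)$ be the number of them that $A$ meets. This function is monotone and submodular. The estimator of $\sigma_W(A)$ in [1] is $|W|\,\mathrm{cov}(A)/N$. We work with the counts themselves, using the following inequality.

**Lemma 3** (Comparison)**.** *Let $0<\beta<1$ and $L>0$. Let $(X_j,Y_j)_{j\ge1}$ be independent, identically distributed pairs in $[0,1]^2$ with*

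$$(1+\beta)\,\mathbb E X_1\le(1-\beta)\,\mathbb E Y_1 .$$

*The two entries of a pair may be dependent. Put $x_N=\sum_{j\le N}X_j$ and $y_N=\sum_{j\le N}Y_j$. Then*

$$\Pr\big[\exists N:\ x_N\ge y_N\ \text{ and }\ \beta^2x_N\ge L\big]\le e^{-L}.$$

**Proof.** By convexity, $b^z\le1+(b-1)z$ for $b>0$ and $z\in[0,1]$. Hence

$$Z_j:=(1-\beta)^{-X_j}(1+\beta)^{-Y_j}\le\Big(1+\frac{\beta X_j}{1-\beta}\Big)\Big(1-\frac{\beta Y_j}{1+\beta}\Big)\le1+\frac{\beta X_j}{1-\beta}-\frac{\beta Y_j}{1+\beta},$$

so $\mathbb EZ_j\le1$. At any $N$ as in the statement,

$$Z_1\cdots Z_N\ge(1-\beta^2)^{-x_N}\ge e^{\beta^2x_N}\ge e^L.$$

Freeze this product when it first becomes at least $e^L$. Given the past, each step multiplies the frozen product by a factor of mean at most 1, so its mean never exceeds 1. By Markov's inequality, it has frozen by time $M$ with probability at most $e^{-L}$. Let $M\to\infty$. □

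### 4.2. Algorithm Description and Theoretical Analysis

**Algorithm description.** Phase 1 runs Reach on RR sets for $U$. Phase 2 runs Fill on RR sets for $V$, doubling their number $N$ until a test passes or a cap is reached. With $x=\mathrm{cov}(S_2)$ and a parameter $c>0$, the two test functions of [1] are

$$F_l=\frac nN\min\Big\{x-\frac c3,\ x+\frac{2c}3-\sqrt{\frac{4c^2}9+2cx}\Big\},\qquad F_u=\frac nN\Big(\frac x{\rho_t}+\sqrt{c^2+\frac{2cx}{\rho_t}}-c\Big).$$

We will not need them to be confidence bounds.

---

**Algorithm 1: Corrected IGS.** Input: an IMP instance and $\epsilon,\alpha,\delta\in(0,1)$.

*Phase 1*

1. Draw $N_U=\Big\lceil\dfrac{(2+\alpha)^2\,|U|\ln(n^\tau/\delta)}{\alpha^2(1+\alpha)T}\Big\rceil$ independent RR sets for $U$.
2. Put $q=(1+\alpha)T/|U|$ and $S_1\leftarrow\mathrm{Reach}(\mathrm{cov},qN_U)$.
3. Put $t_0=k-|S_1|$. If $t_0=0$, return $S=S_1$ and $t=0$.

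*Phase 2*

4. Put $L=\ln\big(\binom n{t_0}/\delta\big)$, $c=2L$, and
$$\epsilon_1=\frac{\epsilon}{2(1-1/e)-\epsilon},\qquad N_{\max}=\frac{(2+\frac23\epsilon_1)\,n\,(L+\ln6)}{t_0\,\epsilon_1^2}.$$
5. Start a new list of $N=\lceil\ln(6/\delta)/\epsilon_1^2\rceil$ independent RR sets for $V$.
6. Compute $(S_2,t)\leftarrow\mathrm{Fill}(\mathrm{cov},S_1)$ on this list.
7. If $F_l/F_u\ge\rho_t-\epsilon$ or $N\ge N_{\max}$, return $S=S_1\cup S_2$ and $t$. Otherwise append fresh RR sets to double $N$, and go to line 6.

---

Algorithm 1 makes three changes to [1, Algorithm 3].

| | Printed in [1] | Here |
|---|---|---|
| Length of Phase 1 | unrestricted | at most $\tau$ steps, then the fallback |
| Factor in $N_U$ | $(2+\frac23\alpha)\ln\big(\binom{\lvert U\rvert}{\lfloor\lvert U\rvert/2\rfloor}/\delta\big)$ | $(2+\alpha)^2\ln(n^\tau/\delta)$ |
| Parameter $c$ | $\ln(3\lceil N_{\max}/N_1\rceil/\delta)$, with $N_1=\ln(6/\delta)/\epsilon_1^2$ | $2L$ |

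The cap $N_{\max}$ is unchanged: the index $t_{\max}$ of [1] equals $t_0$, because $\frac1j\ln(6\binom nj/\delta)$ decreases in $j$. Throughout, we read the pseudocode of [1] as its own proof does. Thus $S_2$ is computed afresh on each list, including the last, and both exits return $S_1\cup S_2$.

**Theoretical analysis.** The only property of line 7 that we use is deterministic.

**Lemma 4** (Stopping)**.** *If Phase 2 stops with $\rho:=\rho_t>\epsilon$, then $x=\mathrm{cov}(S_2)$ satisfies $\big(\frac{\epsilon}{2\rho-\epsilon}\big)^2x\ge L$.*

**Proof.** Put $\eta=\epsilon/\rho\in(0,1)$. We must show that $\eta^2x\ge(2-\eta)^2L$.

Suppose that the test passes. Since $F_u\ge nx/(N\rho)$, the second term of $F_l$ gives $\eta x+2c/3\ge\sqrt{4c^2/9+2cx}$. Squaring and dividing by $x\ge1$ yields

$$\eta^2x\ge(2-\tfrac43\eta)\,c=(4-\tfrac83\eta)L\ge(2-\eta)^2L .$$

Suppose instead that $N\ge N_{\max}$. The $k$ nodes that occur most often as sources cover at least $kN/n$ samples, so $x\ge\rho kN/n$ by Lemma 1. As $S_1\ne\emptyset$ and $t_0\ge1$, we have $k\ge2$, and hence $\epsilon<\rho\le\rho_k\le3/4$. Using $k\ge t_0$ and $1/\epsilon_1\ge(\frac54-\epsilon)/\epsilon$, we get

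$$\frac{\eta^2x}{L}\ge\frac{\epsilon^2}{\rho}\Big(\frac2{\epsilon_1^2}+\frac2{3\epsilon_1}\Big)\ge\frac{16}9\Big(\frac54-\epsilon\Big)\Big(\frac{15}8-\epsilon\Big)=\Big(2-\frac{4\epsilon}3\Big)^2+\frac29\Big(\frac34-\epsilon\Big)\ge(2-\eta)^2 .$$

□

**Theorem 2.** *For every instance in Definition 1 and all $\epsilon,\alpha,\delta\in(0,1)$, Algorithm 1 returns a set $S$ of $k$ nodes and an integer $t\ge k-\lceil T\rceil$ such that*

- $\Pr[\sigma_U(S)\ge T]\ge1-\delta$;
- $\Pr\big[\sigma(S)\ge\big(1-(1-\tfrac1k)^t-\epsilon\big)\mathsf{OPT}\big]\ge1-\delta$.

**Proof.** The statements about $|S|$ and $t$ follow from (1).

*Priority.* The fallback always has $\sigma_U(S_1)\ge T$. It is always used if $q>1$, so assume $q\le1$. Let $R_j$ be the samples of Phase 1, and fix a nonempty set $A$ with $|A|\le\tau$ and $\sigma_U(A)<T$. By Lemma 2, the hypothesis of Lemma 3 holds for

$$X_j=\mathbf 1[A\cap R_j\ne\emptyset],\qquad Y_j=q,\qquad\beta=\frac\alpha{2+\alpha},$$

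because $(1+\beta)/(1-\beta)=1+\alpha$. If Reach accepts $A$, then $x_{N_U}\ge qN_U=y_{N_U}$, and $\beta^2qN_U\ge\ln(n^\tau/\delta)$ by line 1. This has probability at most $\delta/n^\tau$. There are at most $n^\tau$ such sets $A$, and $S\supseteq S_1$, so the first claim follows.

*Approximation.* Condition on $S_1$. If $t_0=0$ the claim is trivial. Otherwise, view the lists of Phase 2 as prefixes of one infinite sequence $R_1,R_2,\dots$ of independent RR sets for $V$. Fix a $k$-set $A\supseteq S_1$ and put $r=\sigma(A)/\mathsf{OPT}+\epsilon$. The algorithm fails with output $A$ only if $r<\rho_t$, so assume $r<1$. By Lemma 2, the hypothesis of Lemma 3 holds for

$$X_j=\mathbf 1[A\cap R_j\ne\emptyset],\qquad Y_j=r\cdot\mathbf 1[S^*\cap R_j\ne\emptyset],\qquad\beta=\frac\epsilon{2r-\epsilon},$$

because $\mathbb EX_1/\mathbb EY_1=(r-\epsilon)/r=(1-\beta)/(1+\beta)$. Note that $r$ and $\beta$ do not depend on the random $t$. If the algorithm fails with output $A$ after $N$ samples, then Lemmas 1 and 4 give

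$$x_N\ge\mathrm{cov}(S_2)\ge\rho_t\,\mathrm{cov}(S^*)\ge y_N,\qquad\beta^2x_N\ge\Big(\frac\epsilon{2\rho_t-\epsilon}\Big)^2\mathrm{cov}(S_2)\ge L .$$

By Lemma 3, the probability that this happens for some $N$ is at most $e^{-L}=\delta/\binom n{t_0}$. There are at most $\binom n{t_0}$ choices of $A$, so the second claim follows. □

**Remark.** The proof uses only $|S^*|\le k$, so the same ratio holds against the unconstrained IM optimum. It also does not use the doubling schedule: the test could be made after every sample with no change of parameters.

## 5. Counterexamples to the Printed Statements

Each of Examples 1–3 fails because of one printed choice, even if the other two are corrected. Ties in greedy steps are broken uniformly at random.

We first note that

$$x\ge8c/\epsilon^2\quad\Longrightarrow\quad F_l/F_u\ge\rho_t-\epsilon. \tag{2}$$

Indeed, both $c/3$ and $\sqrt{2cx}$ are then at most $\epsilon x/2$. Hence $F_l\ge(1-\epsilon/2)nx/N$ and $F_u\le(1+\epsilon/2)nx/(N\rho_t)$.

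**Example 1** (No safeguard)**.** If $T=|U|=1$, then $q>1$, and the printed Phase 1 of IGS never reaches its target.

The printed IG can also exceed its budget. Take $|U|=T=2$, $k=3$, and four further nodes, each with edges of probability $2/3$ to both nodes of $U$. After $i$ further nodes have been chosen, another gains $\frac43\cdot3^{-i}$, whereas a node of $U$ gains $3^{-i}$. The influence on $U$ stays below 2, so all four are chosen.

**Example 2** (The printed $N_U$)**.** Let $|U|=4$, $k=2$, $T=3/2$ and $\alpha=\delta=1/2$. Add $M$ further nodes, each with an edge of probability $1/10$ to every node of $U$. The printed $N_U$ exceeds 30 and does not depend on $M$.

Some further node lies in every sample with probability $1-(1-10^{-N_U})^M$, which tends to 1 as $M\to\infty$. Some node of $U$ does so with probability $4^{1-N_U}$. For large $M$, therefore, $S_1$ is a single further node with probability above $0.99$. Whichever node completes $S$, we then have $\sigma_U(S)\le0.4+1<T$.

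**Example 3** (The printed $c$)**.** Let $k\to\infty$, with $n=k^4$, $T=\alpha=1/2$ and $\epsilon=\delta=1/10$. The graph has $k-1$ disjoint out-stars, each with $k$ leaves and edge probabilities $1/2$. All other nodes are isolated, and $U$ consists of one isolated node. Then $S_1=U$ and $\mathsf{OPT}\ge k(k-1)/2$.

The printed $c$ is $O(\log k)$. While $N\le k-1$, Fill covers every sample, so by (2) Phase 2 stops with $N=O(\log k)$. Fewer than $k^2$ nodes lie in stars. Thus, with probability $1-o(1)$, every source is isolated, and so is every node chosen in the subsequent zero-gain ties. In that case $\sigma(S)=k$, so $\sigma(S)/\mathsf{OPT}\le2/(k-1)$. The promised ratio exceeds $1/2$ for large $k$.

**Example 4** (The missing $\epsilon$)**.** This example applies to both the printed and the corrected algorithm. Fix $\epsilon$, and let $k=2$, $U=\{u\}$ and $T=\alpha=\delta=1/2$. Take ten disjoint out-stars, eight with $s$ leaves and two with $s+4$ leaves. Add an edge from one large center to the separate node $u$, and give every edge probability $1/2$. The two large centers form a feasible set, so $\mathsf{OPT}\ge s+6$. Since $N_U\ge8$, we have $S_1=\{u\}$ with probability at least $1-2^{-8}$.

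Let $s\to\infty$. Then $c=O(\log s)$, and each center lies in a sample with probability tending to $1/20$. By (2), with probability $1-o(1)$, Phase 2 draws $O(\log s)$ samples, none with source $u$ or one of the eight extra leaves. Samples conditioned to avoid these nine sources are symmetric in the ten stars. So the node added to $u$ is a large center with probability at most $1/5+o(1)$. Otherwise

$$\sigma(S)\le s/2+2<\mathsf{OPT}/2\le\rho_t\,\mathsf{OPT}.$$

For large $s$, the ratio $\rho_t$ thus fails with probability greater than $\delta$.

## 6. Conclusions

The guarantee announced for IGS is false for the printed algorithm. It holds, with the announced ratio $1-(1-1/k)^t-\epsilon$, the same success probability and the same Phase 2 cap, once two parameters are changed and Phase 1 is kept within budget. The proof consists of the greedy bound, the hitting identity, a deterministic lower bound on the final count, and one comparison inequality applied twice. We have not tried to optimize the two changed parameters.
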